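# Duality and the nonlinear round-trip ℓ-center and covering problems on planar and minor-free networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The round-trip covering problem asks for the fewest depots from which given pairs of vertices can be served within given distances. Kolen proved a strong duality theorem for this problem on a tree. We show that the theorem survives in asymptotic form on undirected networks that exclude a fixed minor, with depots allowed anywhere. If the distances may be exceeded by a factor 1+ε, then the number of depots needed is at most 1+ε times a lower bound given by independent sets of boundedly many pairs. Among minor-closed classes of graphs, this holds for all except the class of all graphs.

On the same networks we obtain efficient approximation schemes for the round-trip ℓ-center and ℓ-median problems with arbitrary nonnegative nondecreasing costs. They use (1+ε)ℓ depots and relax distances by a factor 1+ε. The median scheme also loses a factor 1+ε in cost. Under standard complexity assumptions none of these relaxations can be dropped, even on planar networks.

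KEY WORDS & PHRASES: *location theory, round-trip, duality, excluded minors, approximation schemes*

## 1. INTRODUCTION

A carrier has m jobs. For job i a vehicle leaves a depot, collects a load at $p_i$, delivers it at $q_i$ and drives home. Each job has its own limit on the length of this trip, or more generally its own cost function. The carrier wants a good choice of depots, together with a reason why fewer depots would not do. If the roads form a tree, KOLEN [16] supplies both. We ask how much of his answer remains true when the roads contain cycles.

Let G = (V,E) be a connected undirected graph with positive edge lengths. Depots may be placed at vertices or inside edges, and d denotes shortest path distance. For pairs of vertices $\{p_i,q_i\}$ (i = 1,…,m), a point x and a set of points X, put

$$D_i(x)=d(p_i,x)+d(q_i,x),\qquad D_i(X)=\min_{x\in X}D_i(x).$$

Let radii $r_i\ge d(p_i,q_i)$ be given. We say that X *σ-covers* job i if $D_i(X)\le(1+\sigma)r_i$, and that X *covers* job i if this holds with σ = 0. The least number of points that σ-cover all jobs is denoted by $\tau_\sigma$. The *round-trip covering problem* is to find $\tau=\tau_0$.

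Given nondecreasing functions $f_i:[0,\infty)\to[0,\infty)$, the *round-trip ℓ-center* and *ℓ-median problems* are to minimize

$$\max_i f_i(D_i(X))\qquad\text{and}\qquad \sum_i f_i(D_i(X))$$

over sets X of at most ℓ points, where ℓ ≥ 1.

Except in Section 6, G has no $K_h$ minor for a fixed h ≥ 3. Planar graphs satisfy this with h = 5. Constants, and polynomials written as poly(·), may depend on h. All data are rational, the $f_i$ can be evaluated in polynomial time, and 0 < ε < 1. An algorithm is called *efficient* if it is deterministic and takes time $2^{\mathrm{poly}(1/\varepsilon)}$ times a polynomial in the input size.

Round-trip location on a tree goes back to CHAN & FRANCIS [4], and variants were studied by TAMIR & HALMAN [20]. On planar and minor-free networks much is known for the case $p_i=q_i$, in which the points covering a job form a ball. BOUSQUET et al. [3] bound the covering number of balls by a constant times their packing number. There are approximation schemes for covering with a common radius [11,12] and for the ordinary median problem [6,7]. We know of no such results for pairs. In fact we show that both the bound of [3] and approximation with exact radii break down for pairs on planar networks. Our proofs rely on two known structural theorems, stated as Lemmas 2.2 and 3.1.

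In Section 2 we consider Kolen's dual value $\nu_1$, the largest number of jobs no two of which are covered by one point. On a tree $\tau=\nu_1$. We prove that $\tau_\varepsilon\le\mathrm{poly}(1/\varepsilon)\,\nu_1$.

In Section 3 we prove the main tool, a division theorem that separates a set of depots into small groups at all distance scales simultaneously.

In Section 4 we replace the single jobs in Kolen's dual by sets of at most s jobs. For the resulting value $\nu_s$ and some $s=2^{\mathrm{poly}(1/\varepsilon)}$ we prove our main result,

$$\frac{\tau_\varepsilon}{1+\varepsilon}\ \le\ \nu_s\ \le\ \tau. \tag{1}$$

The number s does not depend on the size of the network, on the edge lengths or on the radii.

In Section 5 we give the approximation schemes for the ℓ-center and ℓ-median problems.

In Section 6 we show that the excluded minor and each of the relaxations are needed.

## 2. THE ROUND-TRIP COVERING PROBLEM

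We first reduce to depots at vertices.

**LEMMA 2.1.** *Subdivide every edge into $\lceil 2/\varepsilon\rceil$ equal pieces. For every point x there is a vertex x′ of the new graph such that $D_i(x')\le(1+\varepsilon)D_i(x)$ for all i.*

PROOF. Move x towards the nearer end of its original edge until a vertex is reached. A path from an original vertex that arrives at x through the nearer end does not become longer. A path through the other end has at least half the length of the edge, and it grows by at most ε/2 times the length of the edge. □

Subdivision creates no $K_h$ minor. It therefore suffices to prove the theorems of Sections 2, 4 and 5 with all depots restricted to vertices, also in the definitions of the dual problems. For covering, apply the vertex version with radii $(1+\varepsilon)r_i$. Jobs that one point covers in the original instance are covered by one vertex in the new instance, so the dual bounds carry over. For costs, apply the vertex version to the functions $f_i(t/(1+\varepsilon))$.

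Thus **all depots in the proofs of Sections 2–5 are vertices.** Since ε can be divided by a constant, errors O(ε) suffice, and we assume that 1/ε is an integer, at least 18. We also assume $r_i>0$. A zero radius can be replaced by one third of the shortest edge length without changing which vertices σ-cover the job, for any σ ≤ 1.

The functions $D_i$ have two properties.

**(P1)** $|D_i(x)-D_i(y)|\le 2d(x,y)$.

**(P2)** Every vertex x is joined to $p_i$ by a path of length at most $D_i(x)$ on which $D_i$ never exceeds $D_i(x)$.

For (P2) take a shortest path. A vertex y on it satisfies $D_i(y)\le d(p_i,y)+d(y,x)+d(x,q_i)=D_i(x)$. We write $R_i$ for the set of vertices that cover job i.

Suppose that V is partitioned into linearly ordered *parts*. Let $W_r(v)$ be the set of parts Y for which some walk of length at most r leads from the part containing v to Y and meets no part smaller than Y. The definition gives:

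**(P3)** The least part met by a walk of length at most r belongs to $W_r(v)$ for every vertex v of the walk.

**LEMMA 2.2** (BOURNEUF & PILIPCZUK [2, Theorem 1.7]). *For every ρ > 0 one can find in polynomial time an ordered partition of V such that each part induces a connected subgraph of diameter at most ρ, and $|W_r(v)|\le c(r/\rho)$ for all v and all r > ρ. Here $c(t)=O(t^h)$.*

We call this a *ρ-partition*, and we fix a vertex $z_Y$ in each part Y.

Put $L_t=\varepsilon^{-t}$ for integer t. Job i has *level* t if $L_t\le r_i<L_{t+1}$. Within one level, the following algorithm uses a selection rule of the kind known for connected sets of bounded radius in unweighted graphs (compare SIEBERTZ [19, Appendix B]).

**Algorithm:**

*Step 0:* For each level t that occurs, compute an $\varepsilon L_t$-partition. Let $Y_i$ be the least part meeting $R_i$ in the partition for the level of i. Set A = ∅.

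*Step 1:* If A 2ε-covers all jobs, stop. Otherwise consider the jobs that it does not 2ε-cover. Among those of lowest level t, select a job i for which $Y_i$ is greatest.

*Step 2:* Add to A the vertex $p_i$ and all $z_Y$ with $Y\in W_{3L_{t+1}}(p_i)$, using the partition for level t. Return to Step 1.

**LEMMA 2.3.** *The algorithm yields in polynomial time a set A that 2ε-covers all jobs, and a set $I_0$ of jobs with pairwise disjoint sets $R_i$, such that $|A|\le C|I_0|$. Here $C=2c(3/\varepsilon^2)+2$.*

PROOF. Since $p_i$ covers i, no job is selected twice. Let i, of level t, be selected before j, and suppose that $x\in R_i\cap R_j$. The level of j is at least t. We show that it is t+1.

*Case 1. Job j has level t.* Then $Y_j\le Y_i$. By (P2) we can walk from $p_i$ to x inside $R_i$, and then inside $R_j$ via $p_j$ to a vertex of $Y_j$. The total length is less than $3L_{t+1}$. From x onward, stop at the first vertex y whose part Y satisfies $Y\le Y_i$. All earlier vertices lie in parts that are at least $Y_i$, so $Y\in W_{3L_{t+1}}(p_i)$. Since $y\in R_j$, we have $D_j(z_Y)\le r_j+2\varepsilon L_t\le(1+2\varepsilon)r_j$.

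*Case 2. Job j has level at least t+2.* Then $r_i\le\varepsilon r_j$, so $D_j(p_i)\le D_j(x)+2r_i\le(1+2\varepsilon)r_j$.

In either case j could not have been selected after i. Hence selected jobs whose levels have the same parity have disjoint sets $R_i$. Let $I_0$ be the larger of the two parity classes. Each selection adds at most C/2 vertices, so $|A|\le C|I_0|$. □

With the reduction to vertices, this proves:

**THEOREM 2.4.** $\tau_\varepsilon\le\mathrm{poly}(1/\varepsilon)\,\nu_1$. □

## 3. A DIVISION THEOREM

We use the following separator theorem, first announced by J.R. Lee.

**LEMMA 3.1** (DAVIES, RZĄŻEWSKI, SPALDING-JAMIESON & WALCZAK [8, Theorems 1.2 and 1.3]). *Let H be the intersection graph of n connected vertex sets of a $K_h$-minor-free graph, and let H have e ≥ 1 edges. In deterministic polynomial time one can find $O(\sqrt e)$ vertices of H whose removal leaves components with at most 2n/3 vertices.*

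We begin with a single scale, by repeated separation in the manner of LIPTON & TARJAN [18]. The sets $Q_Y$ below are those of the sparse cover in [2].

**LEMMA 3.2.** *Let A ⊆ V, 0 < ρ < r and 0 < δ ≤ 1. In polynomial time one can partition A into groups of size at most $\mathrm{poly}(r/(\rho\delta))$ and find Z ⊆ V with $|Z|\le\delta|A|$, such that every walk of length at most r between different groups has a vertex within distance ρ of Z.*

PROOF. Take a ρ-partition and put c = c(3r/ρ). For a part Y let $Q_Y=\{v: Y\in W_r(v)\}$. This is a union of parts. It contains Y and every walk witnessing membership in it, so it is connected.

Suppose that $Q_Y$ meets $Q_{Y'}$ and Y < Y′. Joining the two witnessing walks inside a common part shows that $Y\in W_{3r}(z_{Y'})$. Hence any n of the sets $Q_Y$ span at most cn edges in their intersection graph.

Keep only the sets that meet A. Since $\sum_Y|Q_Y\cap A|\le c|A|$, there are at most c|A| of them. Delete those that contain more than 2c/δ vertices of A. There are at most δ|A|/2 such sets.

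Next, as long as the intersection graph has a component with $n>n_0$ vertices, delete the separator given by Lemma 3.1. Charge $O(\sqrt{c/n})$ to each vertex of that component. The successive components containing a given vertex shrink geometrically, so its total charge is $O(\sqrt{c/n_0})$. For a suitable $n_0=O(c^3/\delta^2)$, at most δ|A|/2 further sets are deleted.

For each remaining component, the vertices of A in its sets form a group. These groups are disjoint and have size at most $2cn_0/\delta$. Every other vertex of A forms a group by itself. Let Z consist of the $z_Y$ for which $Q_Y$ was deleted.

Consider a walk of length at most r between different groups, and let Y be the least part it meets. By (P3) both ends lie in $Q_Y$, so $Q_Y$ was deleted. The walk meets Y and therefore passes within ρ of $z_Y\in Z$. □

Applying this lemma once for each scale would make the bounds depend on the number of scales. Instead we change the edge lengths so that only one scale matters. The change is a discrete analogue of the quasihyperbolic metric [15]. The set $Z_0$ in the proof is a density net as in [5].

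**THEOREM 3.3** (Division). *Let A ⊆ V and 0 < η, δ ≤ 1. In polynomial time one can partition A into groups of size at most $\mathrm{poly}(1/(\eta\delta))$ and find Z ⊆ V with $|Z|\le\delta|A|$, such that for every L, every walk of length L between different groups has a vertex within distance ηL of Z.*

PROOF. Let $\kappa=\lceil2/\delta\rceil\ge 2$. If |A| < κ, take one group and Z = ∅. Otherwise fix for each vertex v a set of κ nearest vertices of A, and let φ(v) be the distance to the farthest of them. Then φ(v) > 0 and $|\varphi(u)-\varphi(v)|\le d(u,v)$.

Scan V in order of nondecreasing φ. Put v into $Z_0$ if its κ nearest vertices are disjoint from those of all earlier members of $Z_0$. Then

$$|Z_0|\le\delta|A|/2,\qquad d(v,Z_0)\le2\varphi(v)\quad\text{for all }v.$$

Divide the length of each edge uv by $\min\{\varphi(u),\varphi(v)\}$. Apply Lemma 3.2 to these *new lengths*, with r = 2/η, ρ = η/4, and δ/(2κ) in place of δ. This gives the groups and a set $Z_1$.

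Let $Z_2$ consist of all a ∈ A with d(a,z) < φ(z) for some $z\in Z_1$. Each z contributes fewer than κ vertices. So $Z=Z_0\cup Z_1\cup Z_2$ has size at most $\delta|A|/2+\kappa|Z_1|\le\delta|A|$.

Take a walk of original length L between different groups. If one of its vertices has φ ≤ ηL/2, that vertex is within ηL of $Z_0$. Otherwise the new length of the walk is at most 2/η. Some vertex y of the walk is then joined to some $z\in Z_1$ by a path of new length at most η/4.

Let λ be the original length of this path. Along the path φ is at most φ(z)+λ, so $\lambda\le\frac\eta4(\varphi(z)+\lambda)$. It follows that

$$d(y,z)\le\lambda\le\eta\,\varphi(z)/2.$$

If φ(z) ≤ 2L, then d(y,z) ≤ ηL, as required. If φ(z) > 2L, then an end a of the walk satisfies $d(a,z)\le L+\varphi(z)/2<\varphi(z)$, so a itself lies in $Z_2$. □

Nonempty sets of jobs are called *independent* if no single depot can cover jobs from two of them.

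**COROLLARY 3.4.** *Let A 2ε-cover a given collection of jobs, and let 0 < δ ≤ 1. In polynomial time one can find Z with $|Z|\le\delta|A|$ and partition the jobs of the collection that Z does not 7ε-cover into independent sets $J_g$. Each $J_g$ is 2ε-covered by a set $B_g\subseteq A$ of size at most $\mathrm{poly}(1/(\varepsilon\delta))$.*

PROOF. Apply Theorem 3.3 with $\eta=\varepsilon^2/12$, and call the groups $B_g$. For each job i that Z does not 7ε-cover, choose $a_i\in A$ that 2ε-covers it. Put i into $J_g$ if $a_i\in B_g$, and discard empty sets.

Suppose that a vertex x covers jobs i and j from different sets, where $r_i\le r_j$. By (P2) there is a walk from $a_i$ via $p_i$ to x, of length at most $3r_i$, on which $D_i\le(1+2\varepsilon)r_i$. There is a similar walk for j. Together they join $a_i$ to $a_j$ with length at most $6r_j$. So one of them has a vertex y with $d(y,z)\le\varepsilon^2r_j/2$ for some z ∈ Z. We apply (P1) in three cases.

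(a) If y is on the walk for j, then $D_j(z)\le(1+2\varepsilon+\varepsilon^2)r_j$.

(b) If y is on the walk for i and $r_i\ge\varepsilon r_j$, then $D_i(z)\le(1+3\varepsilon)r_i$.

(c) If y is on the walk for i and $r_i<\varepsilon r_j$, then $D_j(z)\le D_j(x)+6r_i+\varepsilon^2r_j\le(1+7\varepsilon)r_j$.

In each case Z 7ε-covers i or j, a contradiction. □

## 4. AN ASYMPTOTICALLY STRONG DUALITY RESULT

Let τ(I) be the least number of depots that cover a set I of jobs. The *dual problem of order s* is

$$\nu_s=\max\Big\{\sum_g\tau(I_g)\ :\ I_1,I_2,\dots\text{ independent},\ |I_g|\le s\text{ for all }g\Big\}.$$

For s = 1 on a tree this is the dual problem of [16].

**THEOREM 4.1** (Weak Duality). $\nu_s\le\tau$.

PROOF. In any cover, at least $\tau(I_g)$ depots cover jobs of $I_g$. By independence no depot is counted for two values of g. □

For the converse we need a small certificate for each of the sets in Corollary 3.4. Fix a nonempty set J of jobs and a set B of poly(1/ε) vertices that 2ε-covers J. We search for depots by repeatedly learning from a job that is not yet served, as is done in parameterized clustering [1]. The labels defined next bound the depth of this search independently of the radii.

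For each vertex x fix a nearest vertex β(x) of B. For x ∉ B let λ(x) be the integer power of two with $\lambda(x)/2<d(x,B)\le\lambda(x)$. For each value λ that occurs, take an ελ-partition and write $W^\lambda(v)$ for $W_{\lambda/\varepsilon}(v)$ in that partition. These sets have size at most $c=c(\varepsilon^{-2})$.

The set Λ(x) of *labels of a vertex* x ∉ B consists of the triples

$$\big(\lambda,\ Y,\ \lceil d(x,z_Y)/(\varepsilon\lambda)\rceil\big),\qquad \lambda=\lambda(x),\quad Y\in W^\lambda(x).$$

The last entry is at most $\varepsilon^{-2}+2$. For x ∈ B put Λ(x) = ∅. Thus $|\Lambda(x)|\le c$.

The set $\Lambda_i$ of *labels of a job* i consists of all triples (λ,Y,t) such that λ occurs and

$$\varepsilon r_i<\lambda<3r_i,\qquad Y\in W^\lambda(p_i)\cup W^\lambda(q_i),\qquad t\in\{0,1,\dots,\varepsilon^{-2}+2\}.$$

Thus $|\Lambda_i|\le M$ for some M = poly(1/ε).

A *state* for k depots is a list $(a_1,S_1),\dots,(a_k,S_k)$ such that for each u there is a vertex $x_u$ with $\beta(x_u)=a_u$ and $S_u\subseteq\Lambda(x_u)$. We fix such vertices, taking $x_u=a_u$ when $S_u$ is empty, and call $\{x_1,\dots,x_k\}$ the *solution* of the state.

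The $|B|^k$ states in which every $S_u$ is empty are the *roots*. A *move* adds one new label to one $S_u$, provided that the result is a state. Every sequence of moves has length at most kc.

A state *fits* vertices $y_1,\dots,y_k$ if $a_u=\beta(y_u)$ and $S_u\subseteq\Lambda(y_u)$ for all u. Any k vertices are fitted by a root.

**LEMMA 4.2.** *Let a state fit $y_1,\dots,y_k$. Let job i ∈ J be covered by $y_u$ but not 18ε-covered by $x_u$. Then $\Lambda_i\cap\Lambda(y_u)$ contains a label outside $S_u$. Adding it to $S_u$ is a move to a state that again fits $y_1,\dots,y_k$.*

PROOF. We drop the index u. If y ∈ B, then S = ∅ and x = y, which is impossible. So let λ = λ(y).

Either x = β(y), or β(x) = β(y) and x shares a label with y, in which case λ(x) = λ. In both cases d(x,y) ≤ 2λ. Hence $(1+18\varepsilon)r_i<D_i(x)\le r_i+4\lambda$, which gives $\lambda>\varepsilon r_i$. On the other hand, if a ∈ B 2ε-covers i, then

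$$\lambda<2d(y,a)\le D_i(y)+D_i(a)\le3r_i.$$

Let $v\in\{p_i,q_i\}$. A shortest path from v to y has length at most $r_i<\lambda/\varepsilon$. By (P3) its least part Y lies in $W^\lambda(v)\cap W^\lambda(y)$. So the label of y with second entry Y belongs to $\Lambda_i$. Since the path meets Y,

$$d(v,z_Y)+d(z_Y,y)\le d(v,y)+2\varepsilon\lambda.$$

If this label lies in S, then it is also a label of x. In that case $d(x,z_Y)\le d(y,z_Y)+\varepsilon\lambda$, and so $d(v,x)\le d(v,y)+3\varepsilon\lambda$. If this happened for both $p_i$ and $q_i$, we would have $D_i(x)\le r_i+6\varepsilon\lambda\le(1+18\varepsilon)r_i$, contrary to the hypothesis.

The last assertion holds because the added label is a label of y. □

**LEMMA 4.3.** *One can efficiently find a set X that 18ε-covers J and a set I ⊆ J of size at most $2^{\mathrm{poly}(1/\varepsilon)}$ such that $|X|\le\tau(I)$.*

PROOF. For k = 0,1,2,… search from all roots for k depots, as follows. If the solution of the current state 18ε-covers J, stop and call it X. Otherwise choose one job i ∈ J that it does not 18ε-cover, record i in a set $I^k$, and explore all moves that use a label of $\Lambda_i$.

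We stop at some k with 1 ≤ k ≤ |B|, since B is the solution of a root for k = |B|. Each search has $|B|^k$ roots, depth at most kc, and at most kM branches at each state. This bounds both the running time and the size of $I=I^{k-1}$.

Suppose that k−1 vertices cover I. Start the search for k−1 depots at a root that fits them. The job recorded at any explored state lies in I, so by Lemma 4.2 every explored state that fits them has an explored successor that fits them. This contradicts the bound on the depth. Hence $\tau(I)\ge k\ge|X|$. □

**THEOREM 4.4** (Asymptotically Strong Duality). *There is a number $s=2^{\mathrm{poly}(1/\varepsilon)}$, depending only on h and ε, with the following property. For any jobs and radii on a $K_h$-minor-free network, one can efficiently find a set X that ε-covers all jobs, and independent sets $I_g$ of at most s jobs each, such that*

$$|X|\le(1+\varepsilon)\sum_g\tau(I_g).$$

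*In particular (1) holds.*

PROOF. Take A and $I_0$ from Lemma 2.3. Apply Corollary 3.4 with δ = ε/C, so that $|Z|\le\varepsilon|I_0|$. Lemma 4.3, applied to each pair $J_g,B_g$, gives sets $X_g$ and $I_g\subseteq J_g$. The set $X=Z\cup\bigcup_gX_g$ 18ε-covers all jobs, and

$$|X|\le\varepsilon|I_0|+\sum_g|X_g|\le(1+\varepsilon)\max\Big\{|I_0|,\ \sum_g|X_g|\Big\}.$$

The singletons of $I_0$ form a dual solution of value $|I_0|$. The sets $I_g\subseteq J_g$ form a dual solution of value at least $\sum_g|X_g|$. Return the one corresponding to the maximum. The reduction to vertices and a rescaling of ε complete the proof. □

## 5. THE ROUND-TRIP ℓ-CENTER AND ℓ-MEDIAN PROBLEMS

On a tree the optimum of the ℓ-center problem is determined by ℓ+1 of the jobs [16]. In the following counterpart the number of jobs is still linear in ℓ.

**THEOREM 5.1.** *On a $K_h$-minor-free network one can efficiently find a set X of at most (1+ε)ℓ points, and a set I of at most $2^{\mathrm{poly}(1/\varepsilon)}\ell$ jobs, such that for every set $X^*$ of ℓ points*

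$$\max_{1\le i\le m}f_i\Big(\frac{D_i(X)}{1+\varepsilon}\Big)\le\max_{i\in I}f_i(D_i(X^*)).$$

PROOF. Put $\alpha=\max_if_i(d(p_i,q_i))$. List in increasing order the distinct values $f_i(D_i(v))$, v ∈ V, that are at least α. For each value θ in the list, apply the vertex version of Theorem 4.4 with

$$r_i=\max\{D_i(v): v\in V,\ f_i(D_i(v))\le\theta\}.$$

Take the first θ for which the resulting X has at most (1+ε)ℓ points. It exists, because τ = 1 for the last value. The left side of the claimed inequality is then at most θ.

If θ = α, let I consist of a job attaining α. Otherwise the dual solution for the preceding value θ′ has value greater than ℓ. Some choice of at most ℓ+1 of its sets already has value greater than ℓ. Let I be their union. By weak duality, any ℓ vertices leave some job of I with cost greater than θ′, and hence with cost at least θ. □

We turn to the ℓ-median problem, which we first rewrite as a weighted covering problem. Let $t_0<t_1<\dots<t_n$ be the values of $D_i$ on V. Replace job i by n jobs with the same pair of vertices, with radii $t_a$ and weights $f_i(t_{a+1})-f_i(t_a)$ for a = 0,…,n−1.

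Write $U_\sigma(X,J)$ for the weight of the new jobs in J that X does not σ-cover, and $U_\sigma(X)$ when J consists of all new jobs. Put $F=\sum_if_i(d(p_i,q_i))\ge0$. For nonempty X ⊆ V, telescoping gives

$$\sum_if_i(D_i(X))=F+U_0(X),\qquad \sum_if_i\Big(\frac{D_i(X)}{1+\sigma}\Big)\le F+U_\sigma(X). \tag{2}$$

In the algorithm, i ranges over the new jobs and $w_i$ is the weight of job i. We may assume ℓ ≤ |V|. Step 1 uses the filtering idea of LIN & VITTER [17].

**Algorithm:**

*Step 1:* Solve the linear program

$$\min\sum_iw_i\pi_i\quad\text{s.t.}\quad \pi_i+\sum_{v\in R_i}\xi_v\ge1\ \text{ for all }i,\qquad\sum_v\xi_v\le\ell,\qquad \pi,\xi\ge0.$$

Apply Lemma 2.3 to the jobs with $\pi_i\le\frac12$ to obtain A. Put $\Delta=U_{2\varepsilon}(A)$.

*Step 2:* As long as adding some vertex to A lowers $U_{2\varepsilon}(A)$ by more than εΔ/ℓ, add it. Let $J^-$ be the set of jobs that the final A does not 2ε-cover.

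*Step 3:* Apply Corollary 3.4 to A and the jobs outside $J^-$, with δ = ε/(2C+1/ε). This gives Z and the pairs $J_g,B_g$.

*Step 4:* For each g put $X_{g,0}=\emptyset$. For $k=1,\dots,|B_g|$, search the states for $J_g,B_g$ from all roots. At a state, let N be the set of jobs of $J_g$ that its solution does not 18ε-cover. If w(N) > 0, call a label *heavy* when the jobs i ∈ N with that label in $\Lambda_i$ have total weight at least εw(N)/(2kc). Explore all moves that use a heavy label. Let $X_{g,k}$ be a solution with least w(N) among those found.

*Step 5:* By dynamic programming choose numbers $k_g$ with sum at most ℓ that minimize $\sum_gU_{18\varepsilon}(X_{g,k_g},J_g)$. Return $X=Z\cup\bigcup_gX_{g,k_g}$, or any single vertex if this set is empty.

**THEOREM 5.2.** *On a $K_h$-minor-free network one can efficiently find a set X of at most (1+ε)ℓ points such that for every set $X^*$ of ℓ points*

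$$\sum_if_i\Big(\frac{D_i(X)}{1+\varepsilon}\Big)\le(1+\varepsilon)\sum_if_i(D_i(X^*)).$$

PROOF. Let $X^*\subseteq V$ and $U^*=U_0(X^*)$. The linear program has value at most $U^*$, so $\Delta\le2U^*$. Every job with $\pi_i\le\frac12$ has $\sum_{v\in R_i}\xi_v\ge\frac12$. Hence at most 2ℓ of these jobs have pairwise disjoint sets $R_i$, and Step 1 gives |A| ≤ 2Cℓ. Step 2 adds at most ℓ/ε vertices. Therefore |Z| ≤ εℓ and |X| ≤ (1+ε)ℓ.

After Step 2, no vertex covers jobs of $J^-$ of total weight more than εΔ/ℓ. Thus

$$w(J^-)\le U_0(X^*,J^-)+2\varepsilon U^*. \tag{3}$$

In Step 4 a state has at most 2kcM/ε heavy labels, so the algorithm is efficient. We claim that for any vertices $y_1,\dots,y_k$,

$$U_{18\varepsilon}(X_{g,k},J_g)\le(1+\varepsilon)\,U_0(\{y_1,\dots,y_k\},J_g). \tag{4}$$

This is clear for k = 0. Let k ≥ 1, and consider an explored state that fits $y_1,\dots,y_k$ and for which w(N) exceeds the right side of (4). The $y_u$ then cover jobs of N of total weight more than εw(N)/2. By Lemma 4.2, each of these jobs has a label in $\Lambda(y_u)\setminus S_u$ for some u. There are at most kc such pairs of an index and a label, so one of the labels is heavy. The search therefore reaches a successor that again fits. Since the depth is finite, it reaches a state that proves (4).

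Let $X^*_g$ be the set of vertices of $X^*$ that cover a job of $J_g$. These sets are disjoint by independence. So $k_g=\min\{|X^*_g|,|B_g|\}$ is a feasible choice in Step 5. For this choice

$$U_{18\varepsilon}(X_{g,k_g},J_g)\le(1+\varepsilon)U_0(X^*,J_g).$$

Indeed, this is (4) when $k_g=|X^*_g|$, and the left side is zero when $k_g=|B_g|$. Every job outside $J^-$ and the sets $J_g$ is 7ε-covered by Z. Summing over g and using (3), we obtain $U_{18\varepsilon}(X)\le(1+3\varepsilon)U^*$. The theorem follows from (2) after rescaling ε. □

EXAMPLE. Let each job cost a nonnegative multiple of its round-trip length $D_i(X)+d(p_i,q_i)$, and let all depots have the same opening cost. Then $f_i(t)\le(1+\varepsilon)f_i(t/(1+\varepsilon))$. Apply Theorem 5.2 for ℓ = 1,…,m and keep the cheapest outcome. Its total of opening and travel costs is at most $(1+\varepsilon)^2$ times the optimum. So this problem has an efficient approximation scheme in the ordinary sense.

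REMARK. In the vertex version, only Lemma 4.2 uses more about $D_i$ than (P1) and (P2). If Step 4 is replaced by enumeration of all k-tuples of vertices, Theorem 5.2 holds for any functions on V with these two properties, given as tables. The time is then polynomial for each fixed ε. One such function is the length of a shortest closed walk through the depot and any number of prescribed stops, one of which is $p_i$.

## 6. LIMITS OF THE DUALITY RESULTS

In this section depots are again arbitrary points. Let $S_1,\dots,S_m$ (m ≥ 2) be nonempty subsets of {1,…,n}, and let $t^*$ be the least size of a set meeting all of them. We represent this set system by a network in two ways.

The *incidence network* joins a vertex $p_i=q_i$ to each element of $S_i$ by an edge of length 1, and has $r_i=2$. We use it only when it is connected. Let 0 ≤ σ < 1. A point on an edge at element e σ-covers only jobs i with $e\in S_i$, and e itself covers all of those. Hence $\tau_\sigma=t^*$.

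The second network is planar. Weighted planar graphs have been used before to encode arbitrary data [14]. Here the lengths are chosen so that all admissible routes from $p_i$ to $q_i$ are equally long, like rays through a lens.

**LEMMA 6.1.** *In polynomial time one can construct a planar network with m jobs and $r_i=d(p_i,q_i)$ such that $t^*/2\le\tau\le t^*$. For each element e, some point covers all jobs i with $e\in S_i$.*

PROOF. Put $y_e=m^e$ and take the points

$$p_i=(-1,i),\qquad u_e=(0,y_e),\qquad v_e=(1,y_e),\qquad q_i=(2,-i).$$

Draw every segment $u_ev_e$. For $e\in S_i$ draw the segments $p_iu_e$ and $v_eq_i$. Turn all crossings into vertices.

No three segments pass through one crossing. Otherwise they would have elements e < e′ < e″ and distinct job indices i, i′, i″ with

$$\frac{y_{e''}-y_e}{y_{e'}-y_e}=\frac{i''-i}{i'-i}.$$

The left side exceeds m and the right side is less than m.

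Give $u_ev_e$ length $K-2y_e^2$. Give any other edge length $t(K+\gamma^2)$, where t is its horizontal extent and γ is its slope. Here $K>(m^2+5y_n^2)/t_0$, where $t_0$ is the least horizontal extent of an edge. To make the network connected, add the edges $u_eu_{e+1}$ with lengths greater than $3K+2m^2$.

A walk from $p_i$ to $q_i$ that uses an added edge is longer than $3K+2m^2$. So is any other walk that traverses an edge leftwards, because its length is at least $(3+2t_0)(K-2y_n^2)$. A rightward walk uses exactly one edge $u_ev_e$. By convexity of $\gamma^2$, its length is at least

$$\big[K+(y_e-i)^2\big]+\big[K-2y_e^2\big]+\big[K+(y_e+i)^2\big]=3K+2i^2.$$

Equality holds exactly when the two outer portions are straight, which is possible exactly when $e\in S_i$.

The points that cover job i are therefore those on the paths $p_iu_ev_eq_i$ with $e\in S_i$. A point of $u_ev_e$ covers precisely the jobs with $e\in S_i$. Every other point covers at most two jobs, and can be replaced by at most two elements. This gives $\tau\le t^*\le2\tau$. □

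**THEOREM 6.2.** *Let s ≥ 1 and 0 ≤ σ < 1.*

(a) *On planar networks $\tau/\nu_s$ is unbounded.*

(b) *On general networks $\tau_\sigma/\nu_s$ is unbounded.*

(c) *There is an instance on a cycle with $\tau_\sigma>\nu_s$.*

*A minor-closed class of graphs admits, for every ε, a number s such that (1) holds for all its instances, if and only if it is not the class of all graphs.*

PROOF. We may assume s ≥ 2. For t ≥ 1 let n = st+1, and take all subsets of size n−t. Then $t^*=t+1$, and any s of the subsets have a common element. In both networks it follows that $\nu_s=1$. This proves (a) and (b).

For (c), take the incidence network of the edges of an odd cycle of length n > s. Then $\tau_\sigma=(n+1)/2$. Consecutive jobs are covered by a common point, so independent sets of at most s jobs must omit some job. The other jobs are covered by (n−1)/2 points, so $\nu_s\le(n-1)/2$.

A minor-closed class that omits some graph excludes some $K_h$. The last assertion thus follows from (b) and Theorem 4.4. □

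**THEOREM 6.3.** *The following statements hold already for planar networks.*

(a) *Unless P = NP, the division of distances by 1+ε cannot be removed from Theorems 5.1 and 5.2, even if any fixed multiple of ℓ depots is allowed.*

(b) *Unless P = NP, the number (1+ε)ℓ in these theorems cannot be replaced by ℓ.*

(c) *Unless FPT = W[1], the factor 1+ε on the right side of Theorem 5.2 cannot be removed.*

PROOF. We use costs that are zero up to the radius of a job and equal to a positive penalty beyond it.

For (a), Lemma 6.1 would give a constant-factor approximation of $t^*$, which is NP-hard [9].

For (b), take the incidence network of the edges of a connected planar graph. An algorithm using ℓ depots would decide whether the graph has a vertex cover of size ℓ, which is NP-complete [13].

For (c), let H be any graph and put K = |E(H)|+1. Take a star with unit edges whose leaves are the vertices of H. Each edge uv of H gives a job {u,v} with radius 2 and penalty 1. Each vertex v gives a job {v,v} with radius 0 and penalty K−deg(v).

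For σ < 1, a leaf σ-covers jobs of total penalty exactly K, and every other point σ-covers less. So ℓ points avoid total penalty ℓK exactly when they are ℓ leaves that are pairwise nonadjacent in H. With ε = 1/(ℓ+1) no extra depot is allowed. An efficient algorithm without loss in cost would therefore decide, in fixed-parameter time, whether H has ℓ pairwise nonadjacent vertices. This problem is W[1]-hard [10]. □

The last construction also shows that the nonlinear round-trip ℓ-median problem is NP-hard on a star. Theorem 5.2 therefore does not follow from the familiar method of passing to a network of small treewidth and solving the problem exactly there.

We do not know whether s in (1) can be taken polynomial in 1/ε.
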